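# THE CONDITION NUMBER OF MULTIVARIATE RANDOM SAMPLING AT FIXED OVERSAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $D$-dimensional space of trigonometric polynomials with frequencies in a cube, in a fixed number $d\ge2$ of variables. Sample it at $r$ independent uniform points, where $r/D\to\beta>1$. We prove that the condition number of the associated Toeplitz matrix is $\exp\big((2+o(1))(\log D/J)^{1/d}\big)$ in probability, and we find the logarithmic asymptotics of its upper tail up to subexponential size in the degree. The constant $J=J_d(\beta)$ is given by a variational problem for the Monge–Ampère energy. As $\beta\downarrow1$, it stays bounded away from zero if $d\ge3$, and it vanishes like $1/\log\frac1{\beta-1}$ if $d=2$. For arbitrary sampling densities we determine the distribution of the eigenvalues on the exponential scale.

## 1. Introduction

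Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\mathcal P_n$ be the span of the characters $e^{2\pi ik\cdot x}$ with $k\in\{0,\dots,n-1\}^d$. Its dimension is $D=n^d$. For $n=2M+1$ it is, up to a unimodular factor, the space of trigonometric polynomials of degree $M$. The least squares reconstruction of $p\in\mathcal P_n$ from its values on a finite set $X\subset\mathbb T$ requires the inversion of the block Toeplitz matrix $\mathcal T_X$ defined by
$$\langle \mathcal T_Xp,p\rangle=\frac1D\sum_{x\in X}|p(x)|^2 .$$
Its condition number $\kappa=\lambda_{\max}/\lambda_{\min}$ controls both the amplification of noise and the running time of iterative solvers.

Bass and Gröchenig [2] proposed to explain the success of such algorithms by choosing $X$ at random, and asked for the distribution of $\kappa$. They proved that $\mathcal T_X$ is almost surely invertible once $r=|X|\ge D$, and that $\kappa\to1$ as $r\to\infty$ with $D$ fixed. Later it was shown that $r\ge CD\log D$ points give a bounded condition number [8, 10].

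Much less is known when $r$ is proportional to $D$. The limiting eigenvalue distribution in this regime has been studied through its moments [14, 15], but moments do not detect the smallest eigenvalue. Tucci and Whiting [18] estimated the largest eigenvalue, and showed that $\lambda_{\min}$ is stretched exponentially small for $d=1$ and $r=D$. Xu and Shen [19] showed that $\mathbb E\lambda_{\min}^{-1}=\infty$ for $d=1$. The deterministic estimates in [11, 13] concern undersampled matrices with separated or specially clustered nodes. Stable recovery from $O(D)$ samples is possible with suitably dependent points [7].

In this paper we determine the size of $\kappa$ for independent points at every fixed oversampling ratio above Landau's critical density [12].

**Description of Results.** For a bounded real function $\varphi$ on $\mathbb T$, let $G_n(\varphi)$ be the Toeplitz matrix of the form $\int|p|^2e^{-2n\varphi}$ on $\mathcal P_n$, and put
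$$F_n(\varphi)=\frac1{2nD}\log\det G_n(\varphi).$$
If $\varphi$ is continuous, then
$$F(\varphi)=\lim_{n\to\infty}F_n(\varphi)\quad\text{exists.}\tag{1}$$
This is Theorem A of Berman and Boucksom [4], applied to the bundle $\mathcal O(1,\dots,1)$ over $(\mathbb P^1)^d$ and to Lebesgue measure on the real torus. They identify $-F(\varphi)$ with the normalized Monge–Ampère energy of the plurisubharmonic envelope of $\varphi$. We use only the existence of the limit.

Let $\rho\ge0$ be an integrable function, which we regard as a density of samples in units of $D$. Define
$$\Gamma_\rho(s)=\inf\Big\{F(\varphi)+\int\varphi\rho:\ \varphi\in C(\mathbb T),\ 0\le\varphi\le s\Big\},\qquad h(\rho)=\inf\{s\ge0:\Gamma_\rho(s)=\inf\Gamma_\rho\}.$$
The *height* $h(\rho)$ lies in $[0,\infty]$. With the Poisson rate function $I_\beta(\rho)=\rho\log(\rho/\beta)-\rho+\beta$, let
$$\Phi_\beta(s)=\inf\Big\{\int I_\beta(\rho):\ \rho\ge0\text{ bounded},\ h(\rho)>s\Big\}.$$

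Throughout, $d\ge2$ is fixed and $n\to\infty$.

**Theorem 1.1.** *For every $\beta>1$ the limit*
$$J=J_d(\beta)=\lim_{s\downarrow0}\frac{\Phi_\beta(s)}{s^d}$$
*exists in $(0,\infty)$. If $X$ consists of $r$ independent uniform points and $r/D\to\beta$, then*
$$\frac{\log\kappa}{(\log D)^{1/d}}\longrightarrow 2J^{-1/d}\qquad\text{in probability.}\tag{2}$$
*Moreover, if $t=t_n$ satisfies $t=o(n)$ and $t\ge c(\log D)^{1/d}$ for some $c>0$, then*
$$\log\mathbb P\big(\kappa\ge e^{2t}\big)=-(Jt^d-\log D)_++o(t^d).\tag{3}$$

In particular $\kappa=D^{o(1)}$. Hence the conjugate gradient method reaches a fixed accuracy in $D^{o(1)}$ iterations, however small the fixed excess $\beta-1$ is.

The dependence of $J$ on $\beta$ separates images from functions of three or more variables.

**Theorem 1.2.** *With constants depending only on $d$, we have $J_d(\beta)\asymp\beta$ for $\beta\ge2$. For $1<\beta\le2$,*
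$$J_d(\beta)\asymp1\quad(d\ge3),\qquad\qquad J_2(\beta)\asymp\Big(\log\frac2{\beta-1}\Big)^{-1}.$$

**Corollary 1.3.** *Let $X$ consist of $r$ independent uniform points.*

*(a) If $d\ge3$, there is a sequence $r$ with $r/D\to1$ for which (2) holds with $J=\lim_{\beta\downarrow1}J_d(\beta)>0$.*

*(b) If $d=2$, then $\log\kappa/\sqrt{\log D}\to\infty$ in probability whenever $r/D\to1$.*

Thus for $d\ge3$, lowering the oversampling ratio from $100$ to any fixed $\beta>1$ multiplies $\log\kappa$ asymptotically by a factor that is bounded independently of $\beta$.

These results rest on the following theorem, which allows any sampling density.

**Theorem 1.4.** *Let $X$ consist of $r$ independent points with probability density $w$, where $r/D\to\beta>0$, and put $\rho=\beta w$. Then $\Gamma_\rho$ is convex. At each $s>0$ where it is differentiable, the fraction of eigenvalues of $\mathcal T_X$ below $e^{-2ns}$ tends to $-\Gamma_\rho'(s)$ in probability. Moreover,*
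$$\frac{\log\kappa}{2n}\to h(\beta w)\qquad\text{in probability}$$
*at every point of continuity of the nonincreasing function $\beta\mapsto h(\beta w)$, and hence for all but countably many $\beta$.*

Theorem 1.1 is a Lifshitz tail with a sharp constant, in the spirit of the results of Donsker and Varadhan [9] and Sznitman [17] for Poisson obstacles. Their strategy of coarse graining on a small torus guides our proof. Here the role of the Dirichlet form is played by $F$, and the extremal regions need not be free of points.

The use of Vandermonde determinants to produce the Monge–Ampère energy comes from [3, 4, 5], where the points are extremal or repel each other. Our main step is to show that independent points attain almost the largest determinant compatible with their coarse density, up to superexponentially small probability. The special role of $d=2$ parallels optimal matching [1].

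Section 2 contains some deterministic tools. In Section 3 we compute the random determinants and prove Theorem 1.4. In Section 4 we analyze the variational problem. Section 5 completes the proofs of Theorems 1.1 and 1.2.

## 2. Weighted Toeplitz Determinants

We have $\|p\|_2\le\|p\|_\infty\le D^{1/2}\|p\|_2$ on $\mathcal P_n$. Also $\mathcal T_X=\sum_{x\in X}v_xv_x^*$, where the $v_x$ are unit vectors. In particular $1\le\lambda_{\max}\le|X|$ if $X\neq\emptyset$.

By the Markov inequality for arcs [6, Chapter 5], on a fixed cube $c$ we have $\sup_c|p|^2\le C_cn^{2d}\int_c|p|^2$. Suppose that $\varphi$ is continuous, or constant on the cubes of a fixed partition. Then, uniformly in $x$ and $p\in\mathcal P_n$,
$$|p(x)|^2\le e^{2n\varphi(x)+o(n)}\int|p|^2e^{-2n\varphi}.\tag{4}$$

For a measurable set $E$, the form $\int_E|p|^2$ on $\mathcal P_n$ has eigenvalues in $[0,1]$ with mean $|E|$. Consequently
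$$\int_E|p|^2\ge\tfrac12|E|\,\|p\|_2^2\quad\text{on a subspace of dimension at least }\tfrac12|E|\,n^d.\tag{5}$$

**Lemma 2.1.** *The functionals $F_n$ and $F$ are nonincreasing and satisfy*
$$F(\varphi+c)=F(\varphi)-c,\qquad F(0)=0,\qquad F(\varphi)\ge-\int\varphi,$$
$$F(\varphi\vee\psi)+F(\varphi\wedge\psi)\le F(\varphi)+F(\psi).\tag{6}$$

*Proof.* It suffices to treat $F_n$. Monotonicity and the two identities are clear. The lower bound is Jensen's inequality for the trace of the logarithm of a compression.

For (6), let $G=G_n\big(\varphi\wedge\psi+a(\varphi-\psi)_++b(\psi-\varphi)_+\big)$ with $a,b\in[0,1]$. The two perturbations have disjoint supports, so $\partial_a\partial_bG=0$. Both $\partial_aG$ and $\partial_bG$ are negative semidefinite. Hence
$$\partial_a\partial_b\log\det G=-\operatorname{tr}(G^{-1}\partial_aG\,G^{-1}\partial_bG)\le0.$$
Integrate over $[0,1]^2$. ∎

It follows that $F_n$ and $F$ are $1$-Lipschitz for the uniform norm. Further, $\Gamma_\rho$ is nonincreasing and continuous, and $|\Gamma_\rho(s)-\Gamma_{\rho'}(s)|\le s\|\rho-\rho'\|_1$. Therefore
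$$h(\rho)>s\iff\Gamma_\rho(s)>\Gamma_\rho(s')\text{ for some }s'>s.\tag{7}$$

The next lemma says that, on a small cube, a random point is almost as good as any prescribed point.

**Lemma 2.2.** *Let $f$ be a trigonometric polynomial with frequencies in $[-n,n]^d$. Let $c$ be a cube of side $1/q$, where $q\ge4$. If $x_0\in c$ and $0<\|f\|_\infty\le e^{Sn}|f(x_0)|$, then*
$$\frac1{|c|}\int_c\log^+\frac{|f(x_0)|}{|f(x)|}\,dx\le\frac{C_d(S+1)n}{\log q}.$$

*Proof.* By polar coordinates around $x_0$, it suffices to bound the mean over each segment from $x_0$ to a point $y\in\partial c$. Put
$$g(\zeta)=f\big(x_0+\zeta q(y-x_0)\big)/f(x_0).$$
Then $g(0)=1$, and $|g|\le e^{An}$ on the unit disc, where $A=S+2\pi d$.

By Jensen's formula, $g$ has at most $2An/\log q$ zeros $\zeta_i$ with $|\zeta_i|\le q^{-1/2}$. Divide $g$ by the corresponding Blaschke factors of the unit disc. The quotient $g_1$ satisfies $|g_1|\le e^{An}$ and $|g_1(0)|\ge1$, and it has no zeros in $|\zeta|\le q^{-1/2}$. Harnack's inequality for $An-\log|g_1|$ now gives, for $|\zeta|\le1/q$,
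$$\log|g(\zeta)|\ge-4Anq^{-1/2}+\sum_i\log\big(\tfrac12|1-\zeta/\zeta_i|\big).$$
The integral $\int_0^1\log^-|1-\tau z|\,d\tau$ is bounded uniformly in $z\in\mathbb C$. Averaging over $\zeta\in[0,1/q]$ proves the lemma. ∎

One badly sampled polynomial produces many of them, once the degree is increased slightly.

**Lemma 2.3.** *For each $\delta>0$ there is $\gamma>0$ with the following property. Let $m\le\ell$, and suppose that $0\ne p\in\mathcal P_m$ satisfies $|p|\le\vartheta\|p\|_\infty$ on $X$. Then the matrix $\mathcal T_X$ of the space $\mathcal P_\ell$ has at least $\gamma(\ell-m)^d$ eigenvalues not exceeding $\gamma^{-1}|X|\vartheta^2e^{2\delta m}$.*

*Proof.* Normalize $\|p\|_\infty=1$. Apply Lemma 2.2 at a maximum point of $|p|$, with $q$ large in terms of $\delta$. It shows that $E=\{|p|\ge e^{-\delta m}\}$ has measure at least some $2\gamma>0$.

By (5), there is a subspace of $\mathcal P_{\ell-m+1}$ of dimension at least $\gamma(\ell-m)^d$ on which $\|pf\|_2^2\ge\gamma e^{-2\delta m}\|f\|_2^2$. On the other hand, $\langle\mathcal T_X(pf),pf\rangle\le|X|\vartheta^2\|f\|_2^2$. Apply the min-max principle. ∎

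## 3. Determinants of Random Toeplitz Matrices

Write the eigenvalues of $\mathcal T_X$ as $e^{-2n\sigma_i}$, with $\sigma_i\le\infty$, and put
$$\mathcal L(X,s)=\frac1{2nD}\log\det\big(\mathcal T_X+e^{-2ns}\big)=-\frac1D\sum_i\min(\sigma_i,s)+O(1/n).\tag{8}$$
Adding a point $x$ to $X$ multiplies this determinant by
$$f_X(x)=1+\big\langle(\mathcal T_X+e^{-2ns})^{-1}v_x,v_x\big\rangle\in[1,1+e^{2ns}].\tag{9}$$
The function $f_X$ is a trigonometric polynomial with frequencies in $[-n,n]^d$.

Divide $\mathbb T$ into $q^d$ equal cubes, called cells. For a vector $\alpha=(\alpha_c)$ of nonnegative integers, let $\rho_\alpha$ equal $\alpha_c/(D|c|)$ on the cell $c$. Let $X_\alpha$ consist of $\alpha_c$ independent uniform points in each cell $c$.

**Proposition 3.1.** *Let $s,\varepsilon,K,R>0$. For every sufficiently large $q$ there is $n_0$ such that, for $n\ge n_0$ and $\sum_c\alpha_c\le RD$,*
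$$\mathbb P\big(|\mathcal L(X_\alpha,s)-\Gamma_{\rho_\alpha}(s)|>\varepsilon\big)\le e^{-KD}.$$

*Proof.* Let $\Psi_n$ be the minimum of $F_n(\varphi)+\int\varphi\rho_\alpha$ over all $\varphi$ that take a constant value $\varphi_c\in[0,s]$ on each cell $c$.

**Step 1. An upper bound.** Let $0\le\varphi\le s$ be continuous or constant on cells, and put $G=G_n(\varphi)$. Then $e^{-2ns}\le G$, so
$$\det(\mathcal T_X+e^{-2ns})\le\det(G+\mathcal T_X)\le\det G\prod_{x\in X}\big(1+\langle G^{-1}v_x,v_x\rangle\big).$$
If $|X|\le RD$, then (4) gives
$$\mathcal L(X,s)\le F_n(\varphi)+\frac1D\sum_{x\in X}\varphi(x)+o(1).\tag{10}$$
In particular, $\mathcal L(X_\alpha,s)\le\Psi_n+o(1)$ always.

**Step 2. One configuration attains this bound.** Let $\varphi$ be a minimizer for $\Psi_n$. By Heine's formula,
$$\frac{D^D\det\mathcal T_Y\,\prod_{y\in Y}e^{-2n\varphi(y)}}{D!\,\det G_n(\varphi)}\tag{11}$$
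is a probability density for $Y\in\mathbb T^D$. It defines a determinantal process. The number $N_c$ of its points in $c$ therefore has variance at most $D$, and its mean is $B_c=-D\,\partial F_n/\partial\varphi_c$.

Minimality gives $B_c\ge\alpha_c$ if $\varphi_c>0$, and $B_c\le\alpha_c$ if $\varphi_c<s$. In all cases
$$\varphi_cB_c-s(B_c-\alpha_c)_+=\varphi_c\alpha_c.\tag{12}$$

The density (11) is less than $1/4$ with probability at most $1/4$. Together with Chebyshev's inequality, this yields a configuration $Y$ at which (11) is at least $1/4$ and $|N_c-B_c|\le2q^{d/2}\sqrt D$ for all $c$.

In each cell, take $\min(N_c,\alpha_c)$ points of $Y$ and add arbitrary points until there are $\alpha_c$ of them. Call the result $X'$. Since $\mathcal T_Y\le D$,
$$\det(\mathcal T_{X'}+e^{-2ns})\ge\det\big(\mathcal T_{Y\cap X'}+D^{-1}e^{-2ns}\mathcal T_{Y\setminus X'}\big)=\big(D^{-1}e^{-2ns}\big)^{|Y\setminus X'|}\det\mathcal T_Y .$$
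By (11) and (12),
$$\mathcal L(X',s)\ge F_n(\varphi)+\frac1D\sum_c\big(\varphi_cN_c-s(N_c-\alpha_c)_+\big)-o(1)=\Psi_n-o(1).$$

**Step 3. Replacement by random points.** Replace the points of $X'$, one at a time, by independent uniform points of their cells. The final configuration has the law of $X_\alpha$.

Fix $\lambda>0$. By (9), each replacement lowers the logarithm of the determinant by at most $(2s+1)n$. Apply Lemma 2.2 to the function (9) formed from all the other current points. Conditionally on the past, the loss exceeds $\lambda n$ with probability at most
$$\omega=\frac{C(s+1)}{\lambda\log q}.$$
The probability that this happens at least $\lambda D$ times is at most $2^{RD}\omega^{\lambda D}$. Otherwise the total loss is at most $(R+2s+1)\lambda nD$.

Choose $\lambda$ small and then $q$ large. With probability at least $1-e^{-KD}$ we obtain
$$\mathcal L(X_\alpha,s)\ge\Psi_n-\varepsilon/2-o(1).\tag{13}$$

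**Step 4. Identification of $\Psi_n$.** By Step 1 and (13), it remains to show that, uniformly in $\alpha$,
$$\Gamma_{\rho_\alpha}(s)-o(1)\le\Psi_n\le\Gamma_{\rho_\alpha}(s)+\varepsilon/2+o(1).$$
Since $q$ is fixed, it suffices to argue along subsequences on which $\rho_\alpha\to\rho$ and the minimizers converge to some $\varphi$.

Choose a continuous $\psi$ with $\varphi\le\psi\le s$ and $\int(\psi-\varphi)\rho$ arbitrarily small. Since $F_n(\varphi)\ge F_n(\psi)\to F(\psi)$, we get $\liminf\Psi_n\ge\Gamma_\rho(s)$.

Conversely, apply (10) to a continuous near-minimizer for $\Gamma_\rho(s)$. By the law of large numbers, $\mathcal L(X_\alpha,s)\le\Gamma_\rho(s)+o(1)$ with probability tending to one. This event intersects the event (13), which gives the upper bound for $\Psi_n$. ∎

*Proof of Theorem 1.4.* Let $w_q$ be obtained by averaging $w$ over cells. Each sample can be coupled with a point of density $w_q$ so that the two differ with probability at most $\|w-w_q\|_1$. By (9), changing one point changes $\mathcal L(X,s)$ by at most $(s+1)/D$. Condition the coupled points on their cell counts, apply Proposition 3.1, and let $q\to\infty$. We obtain
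$$\mathcal L(X,s)\to\Gamma_\rho(s)\qquad\text{in probability.}$$

The function $-D^{-1}\sum_i\min(\sigma_i,s)$ in (8) is convex. Its right derivative is minus the fraction of the $\sigma_i$ that exceed $s$. This proves the first two assertions. It also shows that $h(\rho)$ is the supremum of those $s$ for which the limiting fraction is positive. Adding samples increases $\mathcal T_X$, so $H(\beta)=h(\beta w)$ is nonincreasing.

Since $\log\lambda_{\max}=o(n)$, we need only consider $\max_i\sigma_i$. It is asymptotically at least $H(\beta)$. Suppose that it exceeds $s$ with probability bounded away from zero along a subsequence. Apply Lemma 2.3 with $m=n$, $\ell=\lceil(1+\delta)n\rceil$ and $\vartheta=D^{1/2}e^{-ns}$. The first part of the theorem, applied to $\mathcal P_\ell$, then gives
$$H\big(\beta(1+\delta)^{-d}\big)\ge\frac{s-\delta}{1+\delta}.$$
Letting $\delta\to0$ gives $s\le H(\beta)$ at every point of continuity. ∎

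Proposition 3.1 is also strong enough for large deviations.

**Corollary 3.2.** *Let $X$ be a Poisson process on $\mathbb T$ of intensity $\beta D$. Let $0<s<s'$ and $\gamma>0$. Then*
$$\mathbb P\big(\mathcal T_X\text{ has at least }\gamma D\text{ eigenvalues}\le e^{-2ns'}\big)\le e^{-D(\Phi_\beta(s)-o(1))},\tag{14}$$
$$\mathbb P\big(\lambda_{\min}\le e^{-2ns}\big)\ge e^{-D(\Phi_\beta(s)+o(1))}.\tag{15}$$

*Proof.* The choice $\rho=0$ shows that $\Phi_\beta\le\beta$. Take $K=\beta+1$, and choose $R$ so that $\mathbb P(|X|>RD)\le e^{-KD}$. For fixed $q$ there are only polynomially many count vectors $\alpha$ with $\sum_c\alpha_c\le RD$. By Stirling's formula, each of them has probability
$$\exp\Big(-D\int I_\beta(\rho_\alpha)+O(\log D)\Big).$$

On the event in (14), formula (8) gives $\mathcal L(X,s)-\mathcal L(X,s')\ge\gamma(s'-s)-o(1)$. Apply Proposition 3.1 at $s$ and at $s'$, with $\varepsilon=\gamma(s'-s)/4$. Outside probability $3e^{-KD}$, the counts must satisfy $\Gamma_{\rho_\alpha}(s)>\Gamma_{\rho_\alpha}(s')$. By (7), $\int I_\beta(\rho_\alpha)\ge\Phi_\beta(s)$ for these counts. This proves (14).

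For (15), let $\rho$ be bounded with $h(\rho)>s$, and choose $s''>s$ with $\Gamma_\rho(s)>\Gamma_\rho(s'')$. Take $q$ large and $\alpha_c=\lfloor D\int_c\rho\rfloor$. By convexity of $I_\beta$, these counts have probability at least $\exp(-D\int I_\beta(\rho)-o(D))$.

Given these counts, Proposition 3.1 shows that $\mathcal L(X,s)-\mathcal L(X,s'')$ is bounded away from zero with probability tending to one. By (8), some $\sigma_i$ then exceeds $s$. ∎

## 4. The Variational Problem

In this section $\beta>1$, and $c_\beta=\beta-1-\log\beta>0$. We first show that near-minimizers are essentially supported on a set whose volume is controlled by the entropy.

**Lemma 4.1.** *Let $\tau>0$. If a continuous function $0\le\varphi\le s$ satisfies $F(\varphi)+\int\varphi\rho\le\Gamma_\rho(s)+\tau^2$, then*
$$c_\beta\,|\{\varphi>\tau\}|\le\int I_\beta(\rho)+\tau\log\beta .$$

*Proof.* By Lemma 2.1,
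$$F((\varphi-\tau)_+)=F(\varphi\vee\tau)+\tau\le F(\varphi)-F(\varphi\wedge\tau)\le F(\varphi)+\int\varphi\wedge\tau.$$
Comparing $\varphi$ with the competitor $(\varphi-\tau)_+$ therefore gives $\int\chi(\rho-1)\le\tau$, where $\chi=(\varphi\wedge\tau)/\tau$. Now multiply the elementary inequality
$$c_\beta\le I_\beta(\rho)+(\rho-1)\log\beta$$
by $\chi$ and integrate. ∎

**Lemma 4.2.** *For $1<\beta<\beta'$ and $s>0$,*
$$\Phi_{\beta'}(s)\le\big(1+(\beta'-\beta)(1+c_\beta^{-1})\big)\Phi_\beta(s).$$

*Proof.* Let $h(\rho)>s$, and choose $s'$ as in (7). Let $\varphi$ be a $\tau^2$-minimizer for $\Gamma_\rho(s')$. Put $\rho'=\rho$ on $A=\{\varphi>\tau\}$, and $\rho'=\beta'\rho/\beta$ elsewhere. Then
$$\Gamma_{\rho'}(s)\ge\Gamma_\rho(s),\qquad\Gamma_{\rho'}(s')\le\Gamma_\rho(s')+O(\tau).$$
Hence $h(\rho')>s$ for small $\tau$.

On $A$ we have $I_{\beta'}(\rho')\le I_\beta(\rho)+\beta'-\beta$. Off $A$ we have $I_{\beta'}(\rho')=(\beta'/\beta)I_\beta(\rho)$. Integrate, bound $|A|$ by Lemma 4.1, and let $\tau\to0$. ∎

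Let $K_y$ denote convolution in one variable with the Poisson kernel of radius $e^{-2\pi y}$. Let $\mathcal S$ be the class of continuous functions $u$ such that
$$u\le K_yu+\pi y\qquad\text{for all }y>0,\text{ in each of the }d\text{ variables.}\tag{16}$$
If $u\in\mathcal S$, then $(u-k)_+\in\mathcal S$ for every constant $k$.

**Lemma 4.3.** *(a) For each continuous $\varphi\ge0$ there is $u\in\mathcal S$ with $0\le u\le\varphi$ and $F(u)=F(\varphi)$.*

*(b) Let $\nu=2d/(d-1)$. If $u\in\mathcal S$ vanishes on a set of measure at least $1/2$, then*
$$\|u\|_\nu^2\le C_d\Big(F(u)+\int u\Big).$$

*Proof.* (a) Let $u$ be the supremum of the functions $m^{-1}\log|p|$ over all $m\ge1$ and all $p\in\mathcal P_m$ with $|p|\le e^{m\varphi}$. Then $0\le u\le\varphi$. The construction commutes with translations and is $1$-Lipschitz for the uniform norm, so $u$ is continuous.

For $|z|=1$, $|a|\ge1$ and $0<\varrho<1$ we have $|\varrho z-a|^2\ge\varrho|z-a|^2$. Factor $p$ in one variable and reflect its zeros out of the disc. This shows that each function $m^{-1}\log|p|$ satisfies (16). Hence so does $u$.

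Finally, $\|pe^{-nu}\|_\infty=\|pe^{-n\varphi}\|_\infty$ for $p\in\mathcal P_n$. By (4), $F(u)=F(\varphi)$.

(b) First consider one variable. By (16), for every $y>0$ the smooth function $\mu$ with
$$\hat\mu(0)=1,\qquad\hat\mu(k)=-2|k|e^{-2\pi y|k|}\hat u(k)\quad(k\ne0)$$
is nonnegative. Indeed, it is the limit of $(K_{y'}K_yu-K_yu+\pi y')/(\pi y')$ as $y'\to0$. Apply Jensen's inequality to Heine's formula, with respect to $\mu^{\otimes n}$. This gives
$$F(u)\ge-\frac12\sum_{k\ge1}\frac{|\hat\mu(k)|^2}k-\int u\mu .$$
Letting $y\to0$, we obtain $F(u)+\int u\ge\sum_k|k||\hat u(k)|^2$.

In $d$ variables, write $x=(x_1,x')$. The matrix $G_n(u)$ is a compression of multiplication by the matrix function $x'\mapsto G_n(u(\cdot,x'))$. Jensen's trace inequality gives $F_n(u)\ge\int F_n(u(\cdot,x'))\,dx'$. Hence
$$F(u)+\int u\ge\sum_k|k_1||\hat u(k)|^2,$$
and the same holds for the other coordinates. The assertion follows from the Sobolev embedding $H^{1/2}(\mathbb T)\subset L^\nu(\mathbb T)$, since the hypothesis on $u$ gives $\|u\|_\nu\le C\|u-\int u\|_\nu$. ∎

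Define
$$\Theta(\beta)=\begin{cases}\beta&\text{if }\beta>2,\\ 1&\text{if }\beta\le2,\ d\ge3,\\ 1/\log\frac2{\beta-1}&\text{if }\beta\le2,\ d=2.\end{cases}$$

**Proposition 4.4.** *There are constants $c,C>0$, depending only on $d$, such that for every $\beta>1$ and all sufficiently small $s>0$,*
$$c\,\Theta(\beta)s^d\le\Phi_\beta(s)\le C\,\Theta(\beta)s^d.$$

*Proof.* Put $\eta=\beta-1$. In Steps 1 and 2 we prove the lower bound by the truncation method of De Giorgi and Stampacchia [16]. In Steps 3 and 4 we prove the upper bound.

**Step 1. A bound for the height.** Suppose that $m=\int I_\beta(\rho)\le c_\beta/4$. Let $f=(1-\rho)_+$, with decreasing rearrangement $f^*$. Put $\nu'=2d/(d+1)$ and
$$a_j=2^{j/\nu}\Big(\int_0^{2^{-j}}(f^*)^{\nu'}\Big)^{1/\nu'}.$$
We claim that
$$h(\rho)\le C\sum_{j\ge1}a_j.\tag{17}$$

Fix $s'>0$ and a small $\tau>0$. By Lemma 4.3(a), there is a $\tau^2$-minimizer $u\in\mathcal S$ for $\Gamma_\rho(s')$. For $k\ge0$ let $u_k=(u-k)_+$. By (6), $F(u)-F(u\wedge k)\ge F(u_k)$. Comparison with the competitor $u\wedge k$ therefore gives
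$$F(u_k)+\int u_k\le\int u_kf+\tau^2.$$
If $|\{u>k\}|\le1/2$, then Lemma 4.3(b) and Hölder's inequality yield
$$\|u_k\|_\nu\le C\|f1_{\{u>k\}}\|_{\nu'}+C\tau .$$

Let $k_j$ be the least $k\ge0$ with $|\{u>k\}|\le2^{-j}$. Lemma 4.1 gives $k_1\le\tau$ when $\tau$ is small. The preceding inequality gives
$$k_{j+1}-k_j\le2^{(j+1)/\nu}\|u_{k_j}\|_\nu\le Ca_j+C2^{j/\nu}\tau .$$
Applying (16) in all $d$ variables, we find for $0<y\le1$ that
$$\max u\le k_j+Cs'2^{-j}y^{-d}+d\pi y.$$
Choose $y$ small, then $j$ large, and then let $\tau\to0$. It follows that $\Gamma_\rho(s)\le\Gamma_\rho(s')$ for every $s>C\sum_ja_j$. Since $s'$ is arbitrary, (17) follows.

**Step 2. Summation of (17).** On $\{f>0\}$ we have $I_\beta(\rho)\ge(\eta+f)^2/(2\beta)$. Thus
$$0\le f\le1,\qquad\|f\|_2^2\le2\beta m,\qquad|\{f>0\}|\le V:=2\beta m/\eta^2.$$
Hölder's inequality gives three bounds:
$$a_j\le2^{-j/d},\qquad a_j\le2^{j(1/2-1/d)}\|f\|_2,\qquad a_j\le2^{j/\nu}V^{1/\nu'}.$$

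If $\beta>2$, the first and third bounds give $\sum a_j\le CV^{1/d}\le C(m/\beta)^{1/d}$. If $\beta\le2$ and $d\ge3$, the first two give $\sum a_j\le Cm^{1/d}$.

Now let $\beta\le2$ and $d=2$. The terms with $2^{-j}\le m$ contribute at most $C\sqrt m$. So do the terms with $2^{-j}\ge V$, because $a_j\le2^{j/4}V^{1/4}\|f\|_2$. There remain $O(\log(2/\eta))$ terms. Hardy's inequality with exponent $3/2$, applied to $(f^*)^{4/3}$, gives $\sum a_j^2\le C\|f\|_2^2$. By Cauchy–Schwarz,
$$\sum_ja_j\le C\sqrt{m\log(2/\eta)}.$$

In every case $h(\rho)^d\le Cm/\Theta(\beta)$. Hence $\Phi_\beta(s)\ge\min(c_\beta/4,\,c\,\Theta(\beta)s^d)$.

**Step 3. A density with a deficit at many scales.** Let $N\ge1$ and $0<a\le2^{-N-2}$. For $1\le j\le N$ put
$$Q_j=[-2^ja,2^ja]^d,\qquad b_j=1-\sum_{i=j}^N2^{-i-1}.$$
Also put $b_{N+1}=1$ and $Q_0=[-a/2d,a/2d]^d$. Define $\rho=0$ on $Q_1$, $\rho=b_j^d$ on $Q_j\setminus Q_{j-1}$ for $2\le j\le N$, and $\rho=\beta$ outside $Q_N$. Since $I_\beta(\rho)\le(\beta-\rho)^2/\beta$,
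$$\int I_\beta(\rho)\le Ca^d\Big(\beta+\sum_{j=2}^N2^{jd}(\eta+2^{-j})^2\Big).\tag{18}$$
We will show that
$$h(\rho)\ge cNa.\tag{19}$$
The upper bound then follows by taking $a=2s/(cN)$. We use $N=\lceil\log_2(2/\eta)\rceil$ if $d=2$ and $\beta\le2$, and $N=1$ otherwise.

**Step 4. Proof of (19).** Let $X$ be a Poisson process of intensity $D\rho$, and put $n_j=\lfloor b_jn\rfloor$. Compose the Chebyshev polynomial of degree $\lfloor(n_{j+1}-n_j)/2\rfloor$ with
$$\frac1d\Big(1-\cos(2^{j+1}\pi a)+\sum_{i=1}^d\cos2\pi x_i\Big).$$
This function lies in $[-1,1]$ outside $Q_j$, and exceeds $1+c4^ja^2$ on $Q_0$. After multiplication by a character we obtain, for large $n$, a polynomial $w_j$ with
$$w_j\mathcal P_{n_j}\subset\mathcal P_{n_{j+1}},\qquad|w_j|\le1\text{ outside }Q_j,\qquad|w_j|\ge e^{can}\text{ on }Q_0.$$

Let $\mathcal T_j$ be the matrix of $X\cap Q_j$ for the space $\mathcal P_{n_j}$. The corresponding normalized density $\rho_j=b_j^{-d}\rho1_{Q_j}$ is at most $1$. Lemma 2.1 therefore gives
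$$\Gamma_{\rho_j}(s)=-s\Big(1-\int\rho_j\Big).$$
The kernel of $\mathcal T_j$ already accounts for a fraction $1-\int\rho_j-o(1)$ of its eigenvalues. So by Theorem 1.4, for fixed $\varepsilon>0$ and with probability tending to one, only $o(D)$ nonzero eigenvalues of $\mathcal T_j$ are below $e^{-2\varepsilon n}$. We call these eigenvalues exceptional.

Starting from $g_1\in\mathcal P_{n_1}$, define
$$g_{j+1}=w_j(g_j-p_j),$$
where $p_j$ is the orthogonal projection of $g_j$ onto the range of $\mathcal T_j$. Then $p_1=0$, and $g_{j+1}$ vanishes on $X\cap Q_j$. Outside $Q_j$ we have
$$|g_{j+1}|\le\|g_1\|_\infty+\sum_{i\le j}\|p_i\|_\infty.$$

All these functions depend linearly on $g_1$. For $g_1$ in a subspace of codimension $o(D)$, every $p_j$ is orthogonal to the exceptional eigenvectors, so that $\|p_j\|_2^2\le e^{2\varepsilon n}\langle\mathcal T_jg_j,g_j\rangle$. Induction gives $\|p_j\|_\infty\le e^{2j\varepsilon n}\|g_1\|_2$. Consequently
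$$|g_{N+1}|\le e^{(2N+1)\varepsilon n}\|g_1\|_2\quad\text{on }X.$$

On $Q_0$ we have
$$g_{N+1}=w_1\cdots w_N\Big(g_1-\sum_{j\ge2}\frac{p_j}{w_1\cdots w_{j-1}}\Big).$$
If $\varepsilon<ca/(4N)$, the sum is $o(\|g_1\|_2)$ there. Restrict $g_1$ further to the subspace given by (5) for $E=Q_0$. Then $\|g_{N+1}\|_2\ge e^{cNan-O(1)}\|g_1\|_2$.

Hence a positive fraction of the eigenvalues of $\mathcal T_X$ is below $\exp\big(-2n(cNa-(2N+2)\varepsilon)\big)$. Theorem 1.4 gives (19) as $\varepsilon\to0$. ∎

## 5. Asymptotics of the Condition Number

Let $J^-(\beta)$ and $J^+(\beta)$ be the lower and upper limits of $\Phi_\beta(s)/s^d$ as $s\downarrow0$. Both are comparable to $\Theta(\beta)$, by Proposition 4.4. We now transfer Corollary 3.2 from a torus whose side is proportional to $t$ to the full torus.

Dilate by $n$, so that the torus becomes $(\mathbb R/n\mathbb Z)^d$. The Rayleigh quotient of $\mathcal T_X$ is then $\sum_X|f|^2/\int|f|^2$. In these units every $f\in\mathcal P_n$ satisfies
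$$\sum_z|f(z)|^2=\int|f|^2,\qquad\sum_z\max_{|y-z|_\infty\le1}|f(y)|^2\le C\int|f|^2,\tag{20}$$
where $z$ runs over the $D$ integer points. The second estimate is the Plancherel–Pólya inequality.

Let $t$ be as in (3), and let $X$ be a Poisson process of intensity $\beta$. Call $X$ *crowded* if some integer unit cube contains more than $t^{d+1}$ points. For large $n$ this has probability at most $De^{-t^{d+1}}$. If $X$ is not crowded, then (20) gives $\lambda_{\max}\le Ct^{d+1}$.

**Proposition 5.1.** *Let $\beta>1$ and $\delta>0$. For large $n$,*
$$\mathbb P(\lambda_{\min}\le e^{-2t})\le De^{-(1-\delta)J^+(\beta)t^d},\tag{21}$$
$$\mathbb P(\lambda_{\min}\le e^{-2t})\ge1-\exp\big(-De^{-(1+\delta)J^-(\beta)t^d}\big)-De^{-t^{d+1}}.\tag{22}$$

*Proof.* **Step 1. A window.** Fix a small $\varepsilon>0$. With $k=\lceil2t\rceil$, put
$$W(y)=\prod_{i=1}^d\Big(\frac{\sin(\pi\varepsilon y_i/k)}{\pi\varepsilon y_i/k}\Big)^k .$$
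Its spectrum lies in a cube of side $\varepsilon$. Moreover $W(0)=1$ and $|W(y)|\le\min\big(1,(k/(\pi\varepsilon|y|_\infty))^k\big)$.

Let $L$ be asymptotic to a sufficiently large multiple of $t/\varepsilon$, and let $Q=[-L/2,L/2)^d$. Then $L\le n$ for large $n$, and
$$\sum_{u\in\mathbb Z^d}\sup\big\{|W(y)|:\ y\in u+[0,1]^d,\ |y|_\infty\ge L/2-1\big\}\le e^{-3t}.\tag{23}$$

**Step 2. Proof of (21).** Let $s>0$ be small in terms of $\varepsilon$. Put $\ell=\lfloor(1-2\varepsilon)t/s\rfloor$ and $L=\ell/(1+2\varepsilon)$. Suppose that $X$ is not crowded, and that $\sum_X|f|^2\le e^{-2t}\int|f|^2$ for some nonzero $f\in\mathcal P_n$. Regard $f$ and $X$ as periodic objects on $\mathbb R^d$.

For an integer point $z$, let $g_z$ be the periodization of $fW(\cdot-z)$ with period $L$. Define
$$A(z)=\sum_{x\in X\cap(z+Q)}|f(x)|^2,\qquad B(z)=\sup_{z+Q}|g_z-fW(\cdot-z)|^2.$$
We have $\sum_zA(z)\le CL^de^{-2t}\int|f|^2$. By (20), (23) and Minkowski's inequality, $\sum_zB(z)\le Ce^{-6t}\int|f|^2$. By the identity in (20), there is a point $z$ with $f(z)\ne0$ and
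$$A(z)+B(z)\le CL^de^{-2t}|f(z)|^2.$$
For this $z$ we have $|g_z(z)|\ge|f(z)|/2$, and hence
$$|g_z|\le CL^{d/2}e^{-t}\|g_z\|_\infty\quad\text{on }X\cap(z+Q).$$

Identify $z+Q$ with $\mathbb T$ by rescaling. Up to a character, $g_z$ belongs to $\mathcal P_m$ with $m=\lfloor(1+\varepsilon)L\rfloor+1$. The points of $X$ in $z+Q$ form a Poisson process of intensity $\beta'\ell^d$, where $\beta'=\beta(1+2\varepsilon)^{-d}$.

Apply Lemma 2.3 with $\varepsilon s/2$ in place of $\delta$. The matrix of these points for $\mathcal P_\ell$ has at least $\gamma'\ell^d$ eigenvalues below
$$e^{-2(1-\varepsilon)t}\le e^{-2\ell s'},\qquad s'=\frac{1-\varepsilon}{1-2\varepsilon}\,s>s,$$
where $\gamma'>0$ does not depend on $n$. By (14) and a union bound over $z$,
$$\mathbb P(\lambda_{\min}\le e^{-2t})\le D\exp\Big(-t^d\Big((1-2\varepsilon)^d\,\frac{\Phi_{\beta'}(s)}{s^d}-o(1)\Big)\Big)+De^{-t^{d+1}}.$$
We may choose $s$ so that the quotient is close to $J^+(\beta')$. Lemma 4.2 gives $J^+(\beta')\ge(1-C_\beta\varepsilon)J^+(\beta)$. This proves (21).

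**Step 3. Proof of (22).** Now put $\ell=\lceil(1+\varepsilon)t/s\rceil$, $L=\ell/(1-\varepsilon)$ and $\beta''=\beta(1-\varepsilon)^{-d}$. Apply (15) to $X\cap Q$, regarded as a process on the torus of side $L$.

With probability at least $\exp(-\ell^d(\Phi_{\beta''}(s)+o(1)))$, there is an $L$-periodic function $g$ with spectrum in a cube of side less than $1-\varepsilon$, such that
$$\|g\|_\infty=1,\qquad|g|\le\ell^{d/2}e^{-s\ell}\ \text{ on }X\cap Q.$$
The process on the small torus is translation invariant. At the cost of a factor $CL^d$ in probability, we may therefore require that $|g(z)|=1$ at some $z$ with $|z|_\infty\le1$. Call this event $\mathcal E$. It depends only on $X\cap Q$.

Suppose that $\mathcal E$ occurs and $X$ is not crowded. Let $f$ be the periodization of $gW(\cdot-z)$ with period $n$. Up to a character, $f\in\mathcal P_n$. By (23),
$$\int|f|^2\ge|f(z)|^2\ge\frac14,\qquad\sum_X|f|^2\le Ct^{d+1}\big(L^d\ell^de^{-2(1+\varepsilon)t}+e^{-6t}\big).$$
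Thus $\lambda_{\min}\le e^{-2t}$.

The torus contains $\lfloor n/L\rfloor^d$ disjoint translates of $Q$, and the corresponding events are independent. Choose $s$ so that $\Phi_{\beta''}(s)/s^d$ is close to $J^-(\beta'')$. Lemma 4.2 gives $J^-(\beta'')\le(1+C_\beta\varepsilon)J^-(\beta)$. Absorbing powers of $t$ into the exponent proves (22). ∎

*Proof of Theorems 1.1 and 1.2.* Apply Proposition 5.1 with $t=\sqrt n$, so that $\log D=o(t^d)$. Comparing (21) with (22) gives $J^+(\beta)\le J^-(\beta)$. Hence the limit $J_d(\beta)$ exists, and Proposition 4.4 gives Theorem 1.2.

Now let $X$ consist of $r$ independent uniform points. It can be coupled so that it lies between Poisson processes of intensities $\beta-\varepsilon$ and $\beta+\varepsilon$, except with probability $e^{-c_\varepsilon D}$. This error is negligible, because $t^d=o(D)$. Both $\lambda_{\min}$ and $\lambda_{\max}$ increase when points are added. Lemma 4.2 gives
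$$J_d(\beta-\varepsilon)\ge(1-C_\beta\varepsilon)J_d(\beta),\qquad J_d(\beta+\varepsilon)\le(1+C_\beta\varepsilon)J_d(\beta).$$
Hence (21) and (22) hold for $X$ as well, with $J^\pm=J$ and up to this negligible error.

Outside probability $De^{-t^{d+1}}+e^{-c_\varepsilon D}$ we have $1\le\lambda_{\max}\le Ct^{d+1}$. Using (22) at $t$ and (21) at $(1-\varepsilon)t$, and letting $\varepsilon,\delta\to0$, we obtain (3). Taking $t=(1\pm\varepsilon)(\log D/J)^{1/d}$ in (21) and (22) gives (2). ∎

*Proof of Corollary 1.3.* The proof above shows that (2) also holds with $1/\lambda_{\min}$ in place of $\kappa$. Since $\lambda_{\min}$ increases with the sample, $J_d$ is nondecreasing. Part (a) follows from Theorem 1.2 by a diagonal argument.

For part (b), enlarge the sample to $\lceil\beta D\rceil$ points. Then use $\kappa\ge1/\lambda_{\min}$, and the fact that $J_2(\beta)\to0$ as $\beta\downarrow1$. ∎

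REMARKS: 1. Formally, the Euler–Lagrange equation for $\Gamma_\rho$ is an obstacle problem: $u\ge0$, and the normalized Monge–Ampère measure of $u$ is at most $\rho$, with equality on $\{u>0\}$. In this picture $e^{nu}$ describes the size of the polynomials that are hardest to detect from their samples. This interpretation is not used in the proofs.

2. We have no closed formula for $J_d(\beta)$. Our arguments also give no rate for the convergence $r/D\to1$ in Corollary 1.3(a), and they give no upper bound for $\kappa$ at the exact sample size $r=D$.
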